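# The Outer Logarithm Collapses the Point Sets of KME-CLIP

Claude

*Autonomous unpublished manuscript*

## Abstract

KME-CLIP represents each image and caption by a weighted point set and scores a pair by the logarithm of a kernel inner product. Existing theory shows that large point sets can approximate pointwise mutual information. We ask how many of these points the contrastive loss uses. We prove that an item never needs more points than it has distinct positive partners, and that this bound is sharp. On one-to-one data with freely optimized embeddings, every second-order stationary point has a single point per item, and is therefore CLIP with per-item biases. This holds for every dimension $d\ge2$, bandwidth and point-set size, with or without minibatches. With squared weights, gradient flow converges to such a model from almost every initialization. The collapse is caused by the outer logarithm. If the logarithm is multiplied by $\gamma$, extra points raise the effective dimension exactly when $\gamma>2$. If it is removed, $m$ points raise the effective dimension from $d-1$ to $md-1$.

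## 1 Introduction

One way to enrich CLIP (Radford et al., 2021) is to replace its single embedding vector by a set of vectors. WPSE (Uesaka et al., 2025) compares weighted point sets in a reproducing kernel Hilbert space (RKHS). KME-CLIP (Yoshida et al., 2026) uses positive weights and takes the logarithm of the RKHS inner product, so that the inner product models the exponential of pointwise mutual information (PMI). Its implementation has 197 points per image and 77 per caption.

The theory behind this design concerns what point sets can represent. It does not say whether minimizing the loss keeps the points distinct. There is also an unexplained empirical finding: Yoshida et al. report that a control without the logarithm, KME-no-log, retrieves better on CC3M. The two models can express the same rankings, so the difference must come from their objectives.

In this paper, we ask how many points an optimized KME-CLIP model uses. The answer is governed by the pairing structure of the data. In particular, an image with one caption uses one point, regardless of its content. We prove the following results.

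1. Every model can be pruned, without increasing its loss, so that each item keeps at most as many points as it has partners (Section 3).
2. At every second-order stationary point, an item with one partner has a single point. Gradient flow with squared weights converges to such a model from almost every initialization. In contrast, an item with $D$ partners can require $D$ points at every global minimizer (Section 4.1).
3. We determine the optimal loss up to an additive constant when the logarithm is multiplied by $\gamma$, and find a transition at $\gamma=2$. We also determine it to leading order for KME-no-log (Section 4.2).

## 2 Preliminaries

### 2.1 Paired data and the contrastive loss

Let $\mathcal X$ and $\mathcal Y$ be finite sets of images and captions, each with at least two elements. We call their elements *items*. Let $p(x,y)$ be a distribution with positive marginals, such as the empirical distribution of a training set.

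**Definition 1 (Partners).** Items $x$ and $y$ are *partners* if $p(x,y)>0$. The *degree* of an item is its number of partners. The data are *one-to-one* if every degree is one.

A finite i.i.d. sample from a distribution with atomless marginals is almost surely one-to-one.

For a similarity $S$, the population loss under $p$ is

$$
L_S=-\mathbb E_{p(x,y)}S(x,y)+\tfrac12\mathbb E_{p(y)}\log\mathbb E_{p(x)}e^{S(x,y)}+\tfrac12\mathbb E_{p(x)}\log\mathbb E_{p(y)}e^{S(x,y)}. \tag{1}
$$

The minibatch loss is the expectation of

$$
-\frac1{2n}\sum_{i=1}^n\left[\log\frac{e^{S(x_i,y_i)}}{\sum_j e^{S(x_j,y_i)}}+\log\frac{e^{S(x_i,y_i)}}{\sum_j e^{S(x_i,y_j)}}\right].
$$

Here the $n\ge2$ pairs are drawn either independently from $p$, or without replacement from a training set with empirical distribution $p$. Unless we specify (1), "the loss" means any of these.

### 2.2 KME-CLIP

A *model* assigns to each image $x$ finitely many points $u_{xa}\in\mathbb S^{d-1}$, where $d\ge2$, with weights $w_{xa}\ge0$ that are not all zero. Captions likewise have points $v_{yb}$ and weights $w_{yb}$. We use the Gaussian kernel with bandwidth $\sigma$, write $\mathcal H$ for its RKHS on $\mathbb R^d$, and put $\beta=\sigma^{-2}$. On the sphere,

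$$
k(u,v)=e^{-\beta\|u-v\|^2/2}=e^{\beta(\langle u,v\rangle-1)}.
$$

The embeddings and their inner products are

$$
h_x=\sum_a w_{xa}k(u_{xa},\cdot),\qquad h_y=\sum_b w_{yb}k(v_{yb},\cdot),\qquad K_{xy}=\langle h_x,h_y\rangle_{\mathcal H}=\sum_a w_{xa}h_y(u_{xa}).
$$

KME-CLIP uses $S=\log K$, and KME-no-log uses $S=K$.

The *number of points* of an item is the number of distinct locations with positive weight. In a *one-point model*, this number is one for every item. The KME-CLIP similarity is then

$$
S(x,y)=\beta\langle u_x,v_y\rangle+\log w_x+\log w_y-\beta, \tag{2}
$$

which is CLIP at temperature $\sigma^2$ with one bias per item.

**Assumption 1 (Free embeddings).** The weights and locations of all items are independent optimization variables.

This is the usual idealization of overparameterized encoders (Mixon et al., 2022; Zhu et al., 2021). We adopt it whenever we optimize over models.

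## 3 Pruning point sets

### 3.1 Key insight: concavity in the weights

Every loss of Section 2.1, evaluated at $S=\log K$, has the form

$$
F(K)=-\sum_{x,y}p(x,y)\log K_{xy}+\sum_\ell c_\ell\log\ell(K). \tag{3}
$$

The second sum is finite and $c_\ell>0$. Each $\ell$ is a nonzero linear form with nonnegative coefficients, supported on one row or one column. Every entry of $K$ occurs in some row form and in some column form.

The first sum involves only partners, and the second is concave in $K$. Moreover, $K$ is affine in the weights of any one item. Thus, once we fix that item's scores with its partners, the loss is concave in its weights. Minimizing a concave function leads to extreme points, and here the extreme points are sparse.

### 3.2 The pruning theorem

For an image $x$ and a caption $y$, let $\pi_{xy}(a)=w_{xa}h_y(u_{xa})/K_{xy}$ be the share of $K_{xy}$ contributed by point $a$.

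**Theorem 1 (Pruning).** *Consider any KME-CLIP model. The kernel may be any strictly positive kernel.*

*(a) By changing only the weights, we can leave every item with at most as many points as its degree, keep the scores of all partner pairs, and not increase the loss.*

*(b) By changing only the weights, we can leave every image with one point and increase the loss by at most*

$$
\mathbb E_{p(x)}\,\mathbb E_{p(y|x)p(y'|x)}\,\mathrm{KL}(\pi_{xy}\,\|\,\pi_{xy'}).
$$

*The analogous statement holds for captions.*

By part (b), extra image points help only to the extent that different captions of the same image rely on different points. Even several partners need not make extra points useful.

**Corollary 2.** *Suppose that $X$ and $Y$ are conditionally independent given a label that is a function of $X$ and also a function of $Y$. Then, for every model, some one-point model with the same kernel has no larger loss (1).*

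This covers class-labelled data, and images with several captions each when no caption is shared between images. Both proofs are in Appendix A.1.

### 3.3 Comparison with the approximation theory

Proposition 2 of Yoshida et al. (2026) embeds CLIP into KME-CLIP. Theorem 1 gives a converse for the loss: on one-to-one data, KME-CLIP cannot improve on (2) at the same dimension and bandwidth.

This is consistent with their Theorems 6 and 7, which separate the two methods on a mixture model in which items have many partners. A training set sampled from their continuous version of that model, however, is almost surely one-to-one. On such a sample, second points do not improve the optimal loss, however large the sample is.

## 4 Theory

### 4.1 Collapse of KME-CLIP under optimization

Theorem 1 shows that extra points are unnecessary. We now show that optimization removes them.

**Stationary points.** We call a model *second-order stationary* if the loss has zero gradient and positive semidefinite Hessian with respect to the positive weights and their locations on the sphere. Every local minimizer has this property.

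**Theorem 3 (Collapse).** *For any $d\ge2$, bandwidth and point-set sizes, a second-order stationary KME-CLIP model satisfies the following.*

*(a) Any item can be reweighted to have at most as many points as its degree, without changing any score.*

*(b) Every item of degree one has exactly one point.*

*In particular, on one-to-one data the model has the form (2).*

The proof is in Appendix A.2. It requires no genericity assumption and no relation between $d$ and the number of items.

**Remark 1.** Theorem 3 also covers local minimizers with a learned or clamped bandwidth, since we may freeze the bandwidth at its value. It applies to a smooth network at any second-order stationary point where the Jacobian of the training weights and locations with respect to the parameters is surjective. Indeed, that map then has a smooth local right inverse.

**Gradient flow.** Fix the bandwidth and the point-set sizes. Write each weight as $w=\varphi(\alpha)$, and run gradient flow on the parameters $\alpha\in\mathbb R$ and the locations in $\mathbb S^{d-1}$. We consider the softplus function used by KME-CLIP, and the square $\varphi(\alpha)=\alpha^2$, which is common in optimization over measures (Chizat, 2022).

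**Theorem 4 (Collapse under gradient flow).** *With squared weights, gradient flow converges from every initialization. For almost every initialization, each item of degree one has exactly one point in the limit. With softplus weights, for almost every initialization, the trajectory either is unbounded or converges to a limit with this property.*

We prove this in Appendix A.3.

**Sharpness.** The degree bound cannot be lowered, even for the Gaussian kernel with free locations.

**Theorem 5.** *Let $2\le D\le d$ and $\beta\ge6\log D$. There is a distribution $p$ with an image of degree $D$ such that the loss (1) attains its minimum over all models, and this image has at least $D$ points in every minimizer.*

Appendix A.4 gives the construction.

### 4.2 Theoretical comparison with and without the outer logarithm

**Setup.** Let $p$ be uniform on $N\ge2$ one-to-one pairs. We measure a similarity by $-L_S$, the lower bound on mutual information given by (1). It is at most $\log N$.

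Among models with at most $m$ points per item, define:

- $J_\gamma(m)$, the supremum of $-L_S$ for $S=\gamma\log K$, where $\gamma>0$. KME-CLIP is the case $\gamma=1$.
- $J_{\mathrm{nolog}}(m,R)$, the supremum of $-L_S$ for $S=K$, subject to $\|h_x\|_{\mathcal H}^2\le R$ and $\|h_y\|_{\mathcal H}^2\le R$ for all items.

The bound $R$ acts as an inverse temperature for KME-no-log, as $\beta$ does for KME-CLIP. Imposing it on $\gamma\log K$ would change nothing, because that loss is invariant under a common rescaling of the weights.

**Results.** We first determine which multiples of the logarithm benefit from point sets.

**Theorem 6 (Transition at $\gamma=2$).** *Let $\beta\ge1$ and $V=\beta^{(d-1)/2}$. The implied constants below depend only on $d$ and $\gamma$.*

*(a) If $\gamma\le2$ and $m$ is arbitrary, or if $m=1$, then*

$$
J_\gamma(m)=\log\min\{N,V\}+O(1).
$$

*(b) If $\gamma>2$ and $m\ge\sqrt V$, then*

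$$
J_\gamma(m)=\log\min\{N,V^{\gamma/2}\}+O(1).
$$

*If $\gamma>2$ and $m\le\sqrt V$, then $J_\gamma(m)\ge\log\min\{N,Vm^{\gamma-2}\}-O(1)$.*

Without the logarithm, every point contributes all of its parameters.

**Theorem 7 (KME-no-log).** *There is a constant $C$, depending only on $d$, $m$ and $\sigma$, such that for all $N\ge2$ and $R\ge3$,*

$$
-C\le J_{\mathrm{nolog}}(m,R)-\log\min\{N,R^{(md-1)/2}\}\le2\log\log R+C.
$$

The proofs are in Appendices A.5–A.7.

To summarize, take $N\to\infty$, and define the *effective dimension* as the coefficient of $\frac12\log\beta$, or of $\frac12\log R$, in the optimal value of $-L_S$.

| Similarity | One point | Point sets |
|---|---|---|
| $\gamma\log K$ with $\gamma\le2$, including KME-CLIP | $d-1$ | $d-1$ for any number of points |
| $\gamma\log K$ with $\gamma>2$ | $d-1$ | $\gamma(d-1)/2$ with unlimited points |
| $K$, at fixed bandwidth | $d-1$ | $md-1$ with $m$ points |

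For a given model, all these similarities induce the same rankings. The differences in the table arise from the loss alone.

**Remark 2.** Theorems 6 and 7 concern fixed dimension and large inverse temperature. Their constants need not be informative at $d=512$. Theorems 1, 3 and 4 have no such restriction.

## 5 Related Work

**Expressivity of point sets.** Uesaka et al. (2025) and Yoshida et al. (2026) proved approximation theorems for weighted point sets, and Stuart and Wolf (2026) proved universality of two-tower CLIP. Jayaram (2026), Jayaram et al. (2026) and Agarwal et al. (2026) separated multi-vector from single-vector retrieval models. These results concern representable scores or rankings, and do not describe the point sets selected by the contrastive loss.

**Set collapse.** The closest earlier observations concern other set similarities. Kim et al. (2023) reported collapse for the match-probability similarity. Alomari et al. (2025) reported it for the smooth-Chamfer similarity, and supported this with a convexity argument about the similarity as a function of the locations. Our results use concavity in the weights and treat the full loss, including negatives. They cover all second-order stationary points and identify the degree as the controlling quantity.

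**Free-embedding landscapes.** Studies of neural collapse characterize minimizers and strict saddles with one vector per item (Zhu et al., 2021; Lu and Steinerberger, 2022; Mixon et al., 2022). The simplex computation in Appendix A.4 is the standard one from this literature. Merging items of one class, as in Corollary 2, is close to an argument of Awasthi et al. (2022).

**Other related work.** The extreme-point step in Theorem 1 is classical in moment problems (Winkler, 1988). Its conclusion parallels Lindsay's (1983) bound on the support of a maximum-likelihood mixing distribution. Here only positive pairs count toward the bound, although the loss depends on all pairs. The exponent $\max\{1,\gamma/2\}$ in Lemma 10 comes from the change of density of Lewis (1978).

## 6 Conclusion

The KME-CLIP loss never needs more points for an item than the item has partners. On one-to-one data with free embeddings, all its local minimizers are CLIP models with biases. Any benefit of larger point sets on such data must therefore come from something other than a better optimum of the loss, such as limited encoder capacity, regularization or the optimization path. Multiplying the logarithm by more than two, or removing it, does improve the optimum in the regimes of Theorems 6 and 7.

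We have run no experiments, so we do not claim that collapse explains the reported advantage of KME-no-log. Two mathematical questions remain open. The first is whether collapse is exact for $1<\gamma\le2$, where we prove only that the gain from extra points is bounded. The second concerns unbounded trajectories, including those on which a learned bandwidth tends to zero.

## A Proofs

### A.1 Proof of Theorem 1 and Corollary 2

*Proof of Theorem 1(a).* Fix an image $x$, discard its zero-weight points, and hold all other items fixed. Consider

$$
W=\Big\{w\ge0:\ \sum_a w_ah_y(u_{xa})=K_{xy}\ \text{for every partner }y\text{ of }x\Big\}. \tag{4}
$$

This set contains the current weights and excludes zero. It is a bounded polytope because $h_y>0$. On $W$, the first sum in (3) is constant and the second is concave. Hence some vertex of $W$ has no larger loss than the current weights.

A vertex has at most as many nonzero coordinates as there are equality constraints, and their number is the degree of $x$. We apply this step to each image and each caption in turn. ∎

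*Proof of Theorem 1(b).* For each image $x$, draw $y\sim p(\cdot|x)$ and then $a\sim\pi_{xy}$. Keep only point $a$, with weight $w_{xa}/\pi_{xy}(a)$.

The resulting matrix $K'$ satisfies $\mathbb EK'=K$. By Jensen's inequality, the second sum in (3) does not increase in expectation. For every caption $y'$,

$$
\frac{K'_{xy'}}{K_{xy'}}=\frac{\pi_{xy'}(a)}{\pi_{xy}(a)}.
$$

The expected increase of the first sum is therefore the stated average divergence. Some outcome does at least as well as the expectation. ∎

*Proof of Corollary 2.* For each label $z$, draw a caption from $p(y|z)$ and copy its weighted point set to all captions with label $z$. By conditional independence, the first term of (1) is unchanged in expectation. The second term is also unchanged in expectation. For each $x$, the quantity $\mathbb E_{p(y)}K_{xy}$ keeps its expectation, so the third term does not increase in expectation.

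Fix an outcome with no larger loss, and repeat the procedure for images. The embeddings now depend only on the labels, and the loss equals that of a one-to-one distribution on labels. Theorem 1(a), whose proof also allows a single label, finishes the proof. ∎

### A.2 Proof of Theorem 3

Discard all zero-weight points. By symmetry, it suffices to consider an image $x$. Put $G_{xy}=\partial F/\partial K_{xy}$. By (3),

$$
G_{xy}>0\quad\text{whenever }y\text{ is not a partner of }x. \tag{5}
$$

At a critical point, the Hessian $Q$ does not depend on the choice of coordinates. The chain rule gives

$$
Q(\xi,\eta)=F''(K)[\partial_\xi K,\partial_\eta K]+\sum_{x',y}G_{x'y}\,\partial_\xi\partial_\eta K_{x'y}.
$$

Call a direction $\xi$ *null* if it changes only the parameters of $x$ and satisfies both $\partial_\xi K=0$ and $Q(\xi,\xi)=0$. For such a direction, put $\psi=\partial_\xi h_x$. We claim that

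$$
\psi\text{ and its tangential gradient vanish at every point of every non-partner of }x. \tag{6}
$$

Indeed, $Q\succeq0$ and $Q(\xi,\xi)=0$ imply $Q(\xi,\eta)=0$ for every $\eta$. Let $v$ be a point of weight $w$ in a non-partner $y$. If $\eta$ changes its weight at unit speed, then $Q(\xi,\eta)=G_{xy}\psi(v)$. If $\eta$ moves it in a tangent direction $e$, then $Q(\xi,\eta)=G_{xy}w\,\partial_e\psi(v)$. Now (5) gives (6).

**Step 1: reweightings that preserve partner scores are null.** Let $\xi$ change only the weights of $x$, with $\partial_\xi K_{xy}=0$ for all partners $y$. Since $K$ is affine in these weights,

$$
Q(\xi,\xi)=-\sum_\ell c_\ell\left(\frac{\ell(\partial_\xi K)}{\ell(K)}\right)^2.
$$

As $Q\succeq0$, every term vanishes. The matrix $\partial_\xi K$ is supported on row $x$, and each entry of that row occurs in a column form. Thus $\partial_\xi K=0$, and $\xi$ is null.

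It follows that all weights in the polytope (4) give the same scores. Taking a vertex proves (a).

For (b), let $y_0$ be the only partner of $x$. Suppose, for a contradiction, that $x$ has two points $u\ne u'$.

**Step 2: all other captions lie at one location.** By Step 1, there is a null direction with

$$
\psi=\frac{k(u,\cdot)}{h_{y_0}(u)}-\frac{k(u',\cdot)}{h_{y_0}(u')}.
$$

Let $v$ be a point of any caption $y\ne y_0$. Such a caption exists because $|\mathcal Y|\ge2$. By (6), $\psi(v)=0$, that is,

$$
e^{\beta\langle u-u',v\rangle}=h_{y_0}(u)/h_{y_0}(u').
$$

Given this equality, the tangential gradient of $\psi$ at $v$ is a positive multiple of the projection of $u-u'$ onto $v^\perp$. Hence (6) also shows that $v$ is parallel to $u-u'$.

These two conditions determine $v$ uniquely, and we call it $v_*$. We have $\langle u-u',v_*\rangle\ne0$ and $\langle u+u',v_*\rangle=0$. Exchanging $u$ and $u'$ if necessary, we obtain

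$$
\langle u,v_*\rangle>0. \tag{7}
$$

**Step 3: the partner also lies at $v_*$.** Move the point $u$ to $z\in\mathbb S^{d-1}$ and give it weight $c/k(z,v_*)$, where $c>0$ is chosen to recover its original weight at $z=u$. By Step 2, only the entry $K_{xy_0}$ can change. The moving point contributes $c\rho(z)$ to this entry, where

$$
\rho(z)=\sum_b w_{y_0b}\,e^{\beta\langle z,\,v_{y_0b}-v_*\rangle}.
$$

This formula defines a convex function on $\mathbb R^d$.

Stationarity in the weight of $u$ reads $\sum_yG_{xy}h_y(u)=0$. Together with (5), it gives $G_{xy_0}<0$. The loss is thus a function of $\rho(z)$ with negative derivative at $z=u$.

First-order stationarity now gives $\nabla\rho(u)=\lambda u$ for some $\lambda\in\mathbb R$. For a unit vector $e\perp u$, second-order stationarity gives

$$
0\ge\frac{d^2}{dt^2}\rho(u\cos t+e\sin t)\Big|_{t=0}=e^\top\nabla^2\rho(u)e-\lambda.
$$

By convexity, $\lambda\ge0$. Using (7), we get

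$$
0\le\langle\nabla\rho(u),v_*\rangle=\beta\sum_b w_{y_0b}\,e^{\beta\langle u,\,v_{y_0b}-v_*\rangle}\big(\langle v_{y_0b},v_*\rangle-1\big).
$$

Every summand is nonpositive. Hence $v_{y_0b}=v_*$ for all $b$.

**Step 4: contradiction.** The function $\rho$ is now constant, so the motion in Step 3 leaves $K$ unchanged. For a unit vector $e\perp u$, moving $z$ in direction $e$ is therefore a null direction, with

$$
\psi(v)=c\beta\langle e,v-v_*\rangle\,e^{\beta\langle u,v-v_*\rangle}.
$$

The gradient of this expression at $v_*$ is $c\beta e$. By (6), $e$ is parallel to $v_*$. Then $u\perp v_*$, which contradicts (7). ∎

### A.3 Proof of Theorem 4

Call the sum $M_x$ of the weights of an item $x$ its *mass*.

**Lemma 8.** *Fix the data and the bandwidth. On any sublevel set of the loss, the ratios of image masses are bounded, and so are the ratios of caption masses.*

*Proof.* Up to an additive constant, the loss is a positive combination of negative logarithms of softmax probabilities. For the minibatch loss, this is the definition. For (1), the combination is

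$$
\tfrac12\mathbb E_{p(x,y)}\left[-\log\frac{p(x)K_{xy}}{\sum_{x'}p(x')K_{x'y}}-\log\frac{p(y)K_{xy}}{\sum_{y'}p(y')K_{xy'}}\right]. \tag{8}
$$

All terms are nonnegative, so each is bounded on a sublevel set.

Given $x\ne x'$, some term is at least $\log(K_{x'y}/K_{xy})$ minus a constant, where $y$ is a partner of $x$. Since $e^{-2\beta}\le k\le1$, we have $K_{x'y}/K_{xy}\ge e^{-2\beta}M_{x'}/M_x$. The argument for captions is the same. ∎

We use two published facts.

- A precompact gradient trajectory of a real-analytic function on an analytic Riemannian manifold converges to a critical point (Łojasiewicz, 1984).
- Let $g$ be a $C^1$ self-map of a manifold whose derivative is everywhere invertible. The initial points whose iterates converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

*Proof of Theorem 4.* The loss is analytic on the open set where all masses are positive.

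With squared weights, multiplying all image parameters $\alpha$ by a common nonzero scalar leaves the loss unchanged. The gradient is therefore orthogonal to this scaling direction, so the total image mass $\sum\alpha^2$ is conserved. The same holds for captions. By Lemma 8, each trajectory stays in a compact subset of the domain. It therefore exists for all positive times and converges.

With softplus weights, the derivatives of the loss with respect to the log-weights are bounded, and $0<\varphi'/\varphi\le1$. The flow thus exists for all positive times, and bounded trajectories converge.

In both cases, the time-one map $g$ is smooth with everywhere invertible derivative. Suppose that a limit has an item of degree one with two distinct points. Near each positive weight, $\varphi$ is a local diffeomorphism. By Theorem 3, the Hessian $Q$ at the limit has a negative eigenvalue. Hence $Dg=e^{-Q}$ has an eigenvalue greater than one. The initializations with such limits form a null set. ∎

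### A.4 Proof of Theorem 5

Put $N=D+1$. Take captions $1,\dots,N$ and images $1,\dots,N,*$. Define

$$
p_\epsilon(i,i)=\frac{1-\epsilon}N\quad(i\le N),\qquad p_\epsilon(*,y)=\frac\epsilon D\quad(y\le D).
$$

By Theorem 1, it suffices to minimize over models with at most $D$ points per item. After we normalize the total mass on each side, Lemma 8 shows that a minimizer exists.

Suppose that, along a sequence $\epsilon\to0$, there are minimizers in which $*$ has at most $D-1$ points. Pruning never adds points, so we may assume that every other item has at most $D$.

**Step 1: the problem without $*$.** Let $p_0$ be uniform on the pairs $(i,i)$. By Theorem 3, its minimizers have the form (2). For such a model, Jensen's inequality gives

$$
L_S+\log N=\frac1{2N}\sum_i\left[\log\Big(1+\sum_{j\ne i}e^{S_{ij}-S_{ii}}\Big)+\log\Big(1+\sum_{j\ne i}e^{S_{ji}-S_{ii}}\Big)\right]\ge\log\big(1+(N-1)e^t\big),
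$$

where $t$ is the average of all the exponents. Equality requires all exponents to be equal.

The biases cancel in this average. Writing $\bar u$ and $\bar v$ for the mean locations, we obtain

$$
t=-\frac\beta{N-1}\sum_i\langle u_i-\bar u,v_i-\bar v\rangle\ge-\frac{\beta N}{N-1}.
$$

Equality here requires $u_i=v_i$ and $\bar v=0$. Comparing the exponents for $(i,j)$ and $(j,i)$ then forces equal weights on each side and $\langle v_i,v_j\rangle=-1/(N-1)$ for $i\ne j$. This regular simplex exists because $N\le d+1$. These conditions therefore describe all minimizers for $p_0$.

**Step 2: passage to the limit.** Let $E_\epsilon$ be the value of (8) at our minimizer. Let $E'_\epsilon$ be the value of (8) under $p_0$ for the same model with $*$ deleted. Dropping the terms of $*$ and removing it from the denominators gives

$$
E_\epsilon\ge(1-\epsilon)E'_\epsilon-O(\epsilon).
$$

Comparison with a simplex model, extended by any fixed point for $*$, shows that $\limsup E_\epsilon$ is at most the minimum of (8) under $p_0$.

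The restricted models thus form a minimizing sequence for $p_0$. Rescale each side so that the restricted models have unit total masses. By Lemma 8, a subsequence converges to a model from Step 1.

Now hold the restricted model fixed, and put $\kappa_y=K_{*y}$. Up to a constant, the loss divided by $\epsilon$ is

$$
f_\epsilon(\kappa)=-\frac1D\sum_{y\le D}\log\kappa_y+\frac12\log\sum_yp_\epsilon(y)\kappa_y+\frac1{2\epsilon}\sum_yp_\epsilon(y)\log\Big(1+\frac{\epsilon\kappa_y}{Z_y}\Big),
$$

where $Z_y=\frac{1-\epsilon}N\sum_{i\le N}K_{iy}$. All $Z_y$ converge to the same $Z>0$.

Stationarity under rescaling the weights of $*$ gives

$$
\sum_yp_\epsilon(y)\frac{\kappa_y}{Z_y+\epsilon\kappa_y}=1.
$$

The ratios $\kappa_y/\kappa_{y'}$ are bounded, so this identity keeps $\kappa$ away from zero and infinity.

Along a further subsequence, the weighted point set of $*$ therefore converges to a nonzero measure $\mu$ with at most $D-1$ atoms. The functions $f_\epsilon$ converge locally uniformly. Hence $\mu$ minimizes, over all finite weighted point sets,

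$$
-\frac1D\sum_{y\le D}\log\kappa_y+\frac12\log\sum_y\kappa_y+\frac1{2NZ}\sum_y\kappa_y.
$$

The total $\sum_y\kappa_y$ can be adjusted by rescaling. Thus $\mu$ maximizes $\prod_{y\le D}q_y$, where $q_y=\kappa_y/\sum_{y'}\kappa_{y'}$.

**Step 3: the limit needs $D$ points.** For $y\le D$, put $z_y=v_y-v_N$. These vectors have a common norm $\zeta>\sqrt2$, and $\|z_y+z_{y'}\|=\sqrt3\,\zeta$ for $y\ne y'$.

Let $\tilde\mu$ be the probability measure proportional to $k(u,v_N)\,\mu(du)$. Then

$$
t_y:=\frac{\kappa_y}{\kappa_N}=\int e^{\beta\langle u,z_y\rangle}\,d\tilde\mu(u).
$$

Put $s=\sum_{y\le D}t_y$ and $T=\max_{\|u\|=1}\sum_{y\le D}e^{\beta\langle u,z_y\rangle}$. We have $s\le T$, so the arithmetic–geometric mean inequality gives

$$
\prod_{y\le D}q_y\le\left(\frac s{D(1+s)}\right)^D\le\left(\frac T{D(1+T)}\right)^D.
$$

Permutations of $v_1,\dots,v_D$ extend to orthogonal maps fixing $v_N$. Taking $\tilde\mu$ uniform on the images of a maximizing $u$ under these maps attains equality. Every maximizer must therefore have $t_y=T/D\ge e^{\beta\zeta}/D$ for all $y\le D$.

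Consequently, for each $y\le D$, some atom $u$ of $\mu$ satisfies

$$
\langle u,z_y\rangle\ge\zeta-\frac{\log D}\beta\ge\zeta-\frac16.
$$

One atom cannot do this for two indices, because $2\zeta-\frac13>\sqrt3\,\zeta$. So $\mu$ has at least $D$ atoms, a contradiction. The theorem holds with $p=p_\epsilon$ for all sufficiently small $\epsilon$. ∎

### A.5 Auxiliary results for Section 4.2

We have $-L_S=\frac12(J^\to+J^\leftarrow)$, where

$$
J^\to=\mathbb E_{p(x,y)}\log\frac{e^{S(x,y)}}{\mathbb E_{p(y')}e^{S(x,y')}},
$$

and $J^\leftarrow$ exchanges the roles of the modalities. By symmetry, it suffices to prove upper bounds for $J^\to$.

For lower bounds, we draw $N$ independent, identically distributed weighted point sets and assign the $i$-th to both image $i$ and caption $i$. Jensen's inequality then gives

$$
\mathbb E[-L_S]\ge-\log\Big(\frac1N+\mathbb Ee^{S_{12}-S_{11}}\Big). \tag{9}
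$$

**Lemma 9 (Multiplicative factorization).** *Let $\phi$ be a smooth map from a $\nu$-dimensional manifold to a Hilbert space, and let $\Theta$ be a compact subset of the manifold. There is a constant $C$ with the following property. For each $R\ge1$, there are $r\le CR^{\nu/2}$, vectors $A(\theta)\in[0,\infty)^r$ and vectors $B(\xi)\in(0,\infty)^r$ such that*

$$
C^{-1}\le e^{-R\langle\phi(\theta),\xi\rangle}\,\langle A(\theta),B(\xi)\rangle\le C\qquad(\theta\in\Theta,\ \|\xi\|\le1).
$$

*Proof.* Partition $\Theta$ into finitely many pieces, each with compact closure in a chart. Factorizations on the pieces can be concatenated, with each block of $A$ set to zero outside its piece. Using a cutoff, we may therefore assume that $\Theta\subset\mathbb R^\nu$ is bounded, and that $\phi$ is defined on $\mathbb R^\nu$ with its first two derivatives bounded by some $\Lambda\ge1$.

The function $f_\xi(\theta)=\langle\phi(\theta),\xi\rangle+\Lambda\|\theta\|^2$ has Hessian between $\Lambda I$ and $3\Lambda I$. Let $f_\xi^*$ be its convex conjugate, and put

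$$
\Delta_z=f_\xi(\theta)+f_\xi^*(z)-\langle z,\theta\rangle.
$$

The Hessian bounds give

$$
\frac{\|z-\nabla f_\xi(\theta)\|^2}{6\Lambda}\le\Delta_z\le\frac{\|z-\nabla f_\xi(\theta)\|^2}{2\Lambda}.
$$

Fix a ball containing the $\sqrt\nu$-neighborhood of all the gradients $\nabla f_\xi(\theta)$ with $\theta\in\Theta$ and $\|\xi\|\le1$. Let $z$ range over the $O(R^{\nu/2})$ points of $R^{-1/2}\mathbb Z^\nu$ in this ball.

The sum $\sum_ze^{-R\Delta_z}$ is bounded above by a Gaussian lattice sum, and below by the term nearest to $\nabla f_\xi(\theta)$. Both bounds are positive constants independent of $R$, $\theta$ and $\xi$. Finally, set

$$
A_z(\theta)=e^{R(\langle z,\theta\rangle-\Lambda\|\theta\|^2)},\qquad B_z(\xi)=e^{-Rf_\xi^*(z)}.
$$

Then $A_zB_z=e^{R\langle\phi(\theta),\xi\rangle}e^{-R\Delta_z}$, and summing over $z$ proves the claim. ∎

The next lemma follows from Lewis's change of density. We include its short proof.

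**Lemma 10.** *If $K$ has positive entries and rank $r$, then $S=\gamma\log K$ satisfies $J^\to\le\max\{1,\gamma/2\}\log r$.*

*Proof.* Write $K_{xy}=\langle f_x,g_y\rangle$, where the nonzero vectors $g_y$ span $\mathbb R^r$. First let $\gamma\le2$.

Maximize $|\det T|$ over the compact set of matrices with $\mathbb E\|Tg_Y\|^\gamma=r$, and change basis so that the maximizer is the identity. The Lagrange condition says that $\mathbb E\|g_Y\|^{\gamma-2}g_Yg_Y^\top$ is a multiple of $I$. Taking the trace shows that it equals $I$.

For a unit vector $f$, we have $|\langle f,g_y\rangle|\le\|g_y\|$. Therefore

$$
1=\mathbb E\|g_Y\|^{\gamma-2}\langle f,g_Y\rangle^2\le\mathbb E|\langle f,g_Y\rangle|^\gamma.
$$

It follows that $K_{xy}^\gamma/\mathbb E_{y'}K_{xy'}^\gamma\le\|g_y\|^\gamma$. Jensen's inequality gives $J^\to\le\log r$.

For $\gamma>2$, use $\mathbb E_{y'}K_{xy'}^\gamma\ge(\mathbb E_{y'}K_{xy'}^2)^{\gamma/2}$ together with the case $\gamma=2$. ∎

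### A.6 Proof of Theorem 6

**Upper bounds.** Apply Lemma 9 to the inclusion $\mathbb S^{d-1}\subset\mathbb R^d$, with $R=\beta$. It shows that $k$ is within a constant factor of a function of rank $O(V)$.

The weights are nonnegative, so every matrix $K$ is entrywise within the same factor of a positive matrix of rank $O(V)$, whatever the point-set sizes. Replacing $K$ by this matrix changes the loss by $O(1)$. Lemma 10 gives

$$
J_\gamma(m)\le\max\{1,\gamma/2\}\log V+O(1).
$$

For $m=1$, the similarity $\gamma\log K$ has the form (2) with $\beta$ replaced by $\gamma\beta$. Hence $J_\gamma(1)\le\log V+O(1)$ also when $\gamma>2$. The bound $\log N$ always holds.

**Lower bounds.** For a fixed $u$ and a uniform $v\in\mathbb S^{d-1}$, integration in polar coordinates gives

$$
\bar k:=\mathbb Ek(u,v)\le C/V,\qquad\mathbb Ek(u,v)^\gamma\le C/V.
$$

Using one uniform point of unit weight in (9) proves the lower bound in (a).

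Now let $\gamma>2$ and $m\le\sqrt V$. Use $m$ independent uniform points of unit weight. Then $K_{11}\ge m$, and $K_{12}=\sum_{a,b}k(u_a,v_b)$ involves $2m$ independent points.

Put $q=\lceil\gamma\rceil$ and expand $K_{12}^q$. Each term defines a bipartite multigraph with $q$ edges and no isolated vertices. Suppose that a spanning forest of this graph has $t$ edges.

The graph then has at most $2t$ vertices, so there are at most $C_qm^{2t}$ such terms. Each has expectation at most $\bar k^t$: bound the factors outside the forest by one, and integrate out the leaves in turn. Since $m^2\bar k\le C$, we obtain

$$
\mathbb EK_{12}^q\le C_q\sum_{t=1}^q(m^2\bar k)^t=O(m^2/V).
$$

The inequality $s^\gamma\le s+s^q$ for $s\ge0$ now gives $\mathbb EK_{12}^\gamma=O(m^2/V)$. Therefore

$$
\mathbb Ee^{S_{12}-S_{11}}=O(m^{2-\gamma}/V),
$$

and (9) proves the last claim of (b). Taking $m=\lfloor\sqrt V\rfloor$ proves the first. ∎

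### A.7 Proof of Theorem 7

Consider tuples $\theta=(w_a,u_a)_{a\le m}$ with real weights summing to one, points $u_a\in\mathbb S^{d-1}$, and $h_\theta:=\sum_aw_ak(u_a,\cdot)\ne0$. They form a manifold of dimension $\nu=md-1$, on which $\phi(\theta)=h_\theta/\|h_\theta\|_{\mathcal H}$ is smooth. Let $\Theta$ be the compact subset on which all weights are nonnegative.

**Lower bound.** Choose $\theta$ with positive weights and distinct locations. We claim that $D\phi(\theta)$ is injective.

A tangent vector $(\dot w,\dot u)$ in its kernel satisfies $\dot h=ch_\theta$ for some $c\in\mathbb R$. This means that

$$
\sum_a\big(\dot w_a-cw_a+\beta w_a\langle\dot u_a,v\rangle\big)e^{\beta\langle u_a,v\rangle}=0\qquad(v\in\mathbb R^d).
$$

Exponentials with distinct frequencies are linearly independent over polynomials. Hence $\dot u=0$ and $\dot w=cw$. Since $\sum_a\dot w_a=0$, we get $c=0$, which proves the claim.

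On a small coordinate cube inside $\Theta$, we therefore have $\|\phi(\theta)-\phi(\theta')\|_{\mathcal H}\ge c'\|\theta-\theta'\|$ for some $c'>0$. Draw each $\theta_i$ uniformly from this cube, and use the embedding $\sqrt R\,\phi(\theta_i)$. Then

$$
\mathbb Ee^{S_{12}-S_{11}}=\mathbb Ee^{-R\|\phi(\theta_1)-\phi(\theta_2)\|_{\mathcal H}^2/2}=O(R^{-\nu/2}),
$$

and (9) gives the lower bound.

**Upper bound.** Every admissible model can be written as $S(x,y)=t_x\langle\phi(\theta_x),\xi_y\rangle$, with $\theta_x\in\Theta$, $0\le t_x\le R$ and $\|\xi_y\|\le1$. Define

$$
\lambda(t,\theta,y)=t\langle\phi(\theta),\xi_y\rangle-\log\mathbb E_{p(y')}e^{t\langle\phi(\theta),\xi_{y'}\rangle},
$$

so that $J^\to=\mathbb E_{p(x,y)}\lambda(t_x,\theta_x,y)$.

For a fixed $t\in[1,R]$, apply Lemma 9 with $t$ in place of $R$. For every $\theta\in\Theta$, it gives

$$
e^{\lambda(t,\theta,y)}\le C^2\frac{\sum_zA_z(\theta)B_z(\xi_y)}{\sum_zA_z(\theta)\,\mathbb EB_z(\xi_Y)}\le C^2\sum_z\frac{B_z(\xi_y)}{\mathbb EB_z(\xi_Y)}=:s_t(y).
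$$

Moreover, $\mathbb Es_t(Y)=O(R^{\nu/2})$.

Put $\epsilon=1/\log R$, and consider the $O(\log^2R)$ values $t_j=(1+\epsilon)^j$ in $[1,R]$. Let $s=1+\sum_js_{t_j}$.

The function $\lambda$ is concave in $t$ and vanishes at $t=0$. Thus, for $t_j\le t\le(1+\epsilon)t_j$,

$$
\lambda(t,\theta,y)\le\frac t{t_j}\lambda(t_j,\theta,y)\le(1+\epsilon)\log s(y).
$$

For $t\le1$, we have $\lambda\le2$. Jensen's inequality now yields

$$
J^\to\le2+(1+\epsilon)\log\mathbb Es(Y)\le\frac\nu2\log R+2\log\log R+O(1).
$$

Together with $-L_S\le\log N$, this proves the theorem. ∎
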